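# A Fault-Tolerant Matching Matroid for the Pairwise Kidney Exchange Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust models for kidney exchange bound the number of planned transplants that survive withdrawals, but they do not say whose transplants survive. We call a set of patients *b-protected* if, after any $b$ participants withdraw, all of its remaining members can still be transplanted. For pairwise exchange on an arbitrary graph we prove that a matroid lies between the $(b+1)$-protected sets and the $b$-protected sets. A greedy algorithm therefore finds a $b$-protected set that is at least as valuable as every $(b+1)$-protected set. Its running time is polynomial even when $b$ is part of the input, and the guarantees cost no transplants before or after the withdrawals. The unit of slack cannot be removed unless P = NP. With exchanges of length three and $b$ in the input, both the protection problem and the full recourse problem of Glorie et al. are $\Sigma_3^p$-complete under withdrawals.

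**Keywords:** Kidney exchange; Robust optimization; Matching; Matroids.

## 1 Introduction

In a kidney exchange program (KEP), a patient whose willing donor is incompatible can obtain a kidney from the donor of another such pair. The program selects disjoint exchanges and notifies the pairs involved. Some participants then withdraw, and patients who were expecting a transplant lose it.

Glorie, Carvalho, Constantino, Viana and Klimentova [10] addressed this risk with robust optimization. Under their *full recourse* policy the program chooses a plan, an adversary causes up to $b$ failures, and the program replans so as to keep as many selected patients as possible. Their motivation was to protect the few opportunities of highly sensitized patients. The model, however, controls only a count. The patients who are dropped change with the scenario, and an optimal plan may leave every selected patient at risk.

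In this paper we ask which patients can be promised a transplant, provided that they stay in the program and at most $b$ participants leave. This is again a problem with three levels of decisions. For pairwise exchange and $b=0$, it is solved by the matching matroid, on which Roth, Sönmez and Ünver [19] built their priority mechanism.

We show that this structure survives any number of withdrawals, up to one unit of budget (Theorem 1). For pairwise exchange, the three levels can thus be replaced by a greedy algorithm (Theorem 2). Moreover, when patients are counted equally, a single plan with the maximum number of transplants achieves the same bounds for all budgets at once (Theorem 3).

We also determine the limits of the approach. Without the unit of slack the problem is NP-complete (Theorem 4). With cycles of length three it is $\Sigma_3^p$-complete, and so is the full recourse problem itself (Theorem 5).

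Section 2 reviews earlier work, and Section 3 presents the model and the main theorems. These are proved in Section 4 and refined in Section 5. Section 6 contains the complexity results, and Section 7 concludes.

## 2 Matching under failures: an overview

The deterministic clearing problem is NP-hard once cycles of length three are allowed [1]. The full recourse model was solved in [10] by scenario generation, with an NP-hard adversary's problem as a subroutine. Blom, Hojny and Smeulders [4] obtained faster cutting plane methods, and non-homogeneous failures were treated in [18]. Grüne et al. [11] proved general $\Sigma_3^p$-completeness results for two-stage robust problems with element-dependent uncertain costs. In the KEP model, by contrast, every node is equally vulnerable and the objective is the overlap of two solutions.

Edmonds and Fulkerson [7] showed that the node sets that can be covered by a matching form a matroid. For subsets of one side of a bipartite graph, resistance to $b$ deletions is Hall's condition with surplus $b$ [15], which can be tested in polynomial time [13]. These subsets form a matroid by Edmonds' construction from intersecting submodular functions [6]. That special case of Theorem 1 is therefore classical. The difficulty in general graphs comes from odd components and from promised patients serving as each other's partners.

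A graph is *b-factor-critical* if deleting any $b$ nodes leaves a graph with a perfect matching [8]. Lu, Nan and Yuan [16] recently recognized these graphs in polynomial time, with $b$ in the input. Their result allows one to check a given promise (see Section 6), whereas our concern is to choose the best one. Other related problems ask for a cheapest set of backup resources [2, 3], and are NP-hard already for one failure.

Our proofs use the formula of Cunningham and Geelen [5] for ranks in the Tutte matrix. The idea of measuring connectivity by a generic rank comes from Linial, Lovász and Wigderson [14]. Matroids defined by node connectivity alone appear in source location [17].

## 3 Robust models with guarantees

### 3.1 Protected sets

Let $D=(V,A)$ be the compatibility graph and $P\subseteq V$ the set of pairs. The other nodes are altruistic donors. A *solution* is a set of disjoint cycles and chains with at most $k$ nodes each. Its number of transplants is the number of pairs it covers. An *attack* is a set $F\subseteq V$ with $|F|\le b$. As in the experiments of [10, 4], only nodes fail. Arc failures are discussed in Section 5.

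For a planned solution $M$, let $R(M,F)$ be the largest number of pairs covered both by $M$ and by a solution in $D-F$. The *full recourse problem* is to compute
$$Z^*=\max_M\ \min_{|F|\le b}\ R(M,F).$$

**Definition 1.** A set $S\subseteq V$ is *b-protected* if, for every attack $F$, some solution in $D-F$ covers $S\setminus F$. The family of these sets is denoted by $\mathcal P_b$.

Given weights $w\in\mathbb Q_+^P$, the *protection problem* is to compute
$$\mathrm{OPT}_b=\max\{w(S): S\subseteq P,\ S\in\mathcal P_b\}.$$
For instance, $w$ may be the indicator of the highly sensitized patients.

**Example 1.** Take two altruistic donors, three mutually incompatible pairs and $b=1$. Patient 1 is compatible with the first donor, patient 2 with the second, and patient 3 with both. Selecting patients 1 and 2 is optimal under full recourse, yet neither can be promised a transplant. The set $\{3\}$ is 1-protected.

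### 3.2 Pairwise exchange

From here to the end of Section 5 we take $k=2$. Solutions are then matchings in a graph $G=(V,E)$ whose edges are the cycles and chains with two nodes.

For $Y\subseteq V$, let $\Gamma(Y)$ be the set of nodes outside $Y$ with a neighbour in $Y$, and let $o(Y)$ be the number of components of $G[Y]$ of odd size. We write $\Gamma[v]=\Gamma(\{v\})\cup\{v\}$. Define
$$\mathcal M_b=\bigl\{S\subseteq V:\ |\Gamma(Y)|\ge b+\max\{1,o(Y)\}\ \text{ for all }\emptyset\ne Y\subseteq S\bigr\}.\tag{1}$$

**Theorem 1.** *For every graph $G$ and integer $b\ge0$, the sets in $\mathcal M_b$ are the independent sets of a matroid, and*
$$\mathcal P_{b+1}\subseteq\mathcal M_b\subseteq\mathcal P_b.\tag{2}$$
*Membership in $\mathcal M_b$ can be decided in deterministic time bounded by a polynomial in $|V|$ that does not depend on $b$.*

**Theorem 2.** *Let $k=2$. Given $G$, $w$ and $b$, one can find in polynomial time a $b$-protected set $S\subseteq P$ with*
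$$w(S)\ge\max\{\mathrm{OPT}_{b+1},\ \tfrac12\mathrm{OPT}_b\}.$$
*Moreover, $w(S)=\mathrm{OPT}_b$ if the pairs of positive weight are pairwise non-adjacent, or if $G$ is bipartite and $b\ge1$.*

### 3.3 Optimality in the deterministic problem

Guarantees cost no transplants. The argument is the one behind Lemma 1 of [10].

**Lemma 1.** *Let $k=2$ and let $S\subseteq P$ be $b$-protected. Some plan $M$ with the maximum number of transplants covers $S$. For every attack $F$, a single matching of $G-F$ covers $S\setminus F$, attains $R(M,F)$, and has the maximum number of transplants in $G-F$.*

*Proof.* Extend $S$ to a basis of $P$ in the matching matroid of $G$, and let $M$ cover this basis. In the matching matroid of $G-F$, extend $S\setminus F$ to a basis of the set of surviving pairs of $M$, and then to a basis of $P\setminus F$. □

These extensions can be computed in polynomial time by a matching algorithm.

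## 4 Solving the protection problem

We first describe $\mathcal P_b$ by inequalities. We then show that every nonempty set in $\mathcal M_b$ has a special node, called a root. Roots yield both the matroid property and the membership test.

### 4.1 A surplus condition

Put $\sigma(Y)=|\Gamma(Y)|-o(Y)$. By the standard extension of Tutte's theorem [15], a set $S$ can be covered by a matching if and only if $\sigma(Y)\ge0$ for all $Y\subseteq S$.

**Lemma 2.** *An inclusion-minimal nonempty set $Y$ with $\sigma(Y)<b$ has only odd components. A set $S$ is $b$-protected if and only if $\sigma(Y)\ge b$ for all nonempty $Y\subseteq S$.*

*Proof.* Removing a node from an even component of $Y$ creates at least one odd component and at most one new neighbour. It therefore does not increase $\sigma$, which proves the first claim.

If $S\setminus F$ cannot be covered in $G-F$, then $|\Gamma(Y)\setminus F|<o(Y)$ for some $Y\subseteq S\setminus F$. This $Y$ is nonempty and has $\sigma(Y)<b$. Conversely, take a minimal nonempty $Y\subseteq S$ with $\sigma(Y)<b$, so that $o(Y)\ge1$. Deleting $\min\{b,|\Gamma(Y)|\}$ of its neighbours leaves fewer than $o(Y)$, and $Y$ cannot be covered. □

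The inclusions (2) follow at once. Call a nonempty set $Y$ *enclosed* if $|\Gamma(Y)|\le b$. Then $\mathcal M_b$ consists of the $b$-protected sets with no enclosed subset.

**Lemma 3.** *Let $S$ be $b$-protected.*

1. *Every enclosed subset of $S$ has only even components.*
2. *A nonempty intersection of enclosed subsets of $S$ is enclosed.*
3. *If $G[S]$ has an odd component, then some node of $S$ lies in no enclosed subset of $S$.*

*Proof.* Part 1 follows from Lemma 2. The function $|\Gamma(\cdot)|$ is submodular and is at least $b$ on nonempty subsets of $S$. Hence enclosed sets $Y,Y'\subseteq S$ satisfy
$$|\Gamma(Y\cap Y')|\le2b-|\Gamma(Y\cup Y')|\le b,$$
which gives part 2.

Let $Q$ be a component of $G[S]$. For $Y\subseteq S$ we have $\Gamma(Y\cap Q)\subseteq\Gamma(Y)$. So if enclosed subsets of $S$ cover $Q$, then $Q$ is a union of enclosed sets. By parts 1 and 2 and inclusion–exclusion, $|Q|$ is then even. □

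### 4.2 A submodular function

The Tutte matrix $T$ is the skew-symmetric $V\times V$ matrix with a separate indeterminate for each edge of $G$ and zeros elsewhere. We use the following result.

**Proposition 1** (Cunningham and Geelen [5]; see also [9])**.** *For $I,J\subseteq V$, the rank of $T[I,J]$ can be computed in deterministic polynomial time. It equals the minimum of*
$$|I\setminus I'|+|J\setminus J'|+|I'\cap J'|-o(I'\cap J')$$
*over all $I'\subseteq I$ and $J'\subseteq J$ such that no edge joins $I'\setminus J'$ to $J'$ or $J'\setminus I'$ to $I'$.*

For $S,Z\subseteq V$, define
$$f(S,Z)=|Z|-|S|+\operatorname{rank}T[S,V\setminus Z].$$
A *triple for $(S,Z)$* consists of disjoint sets $K,L,X\subseteq V$ with
$$K\cup L\subseteq S,\qquad\Gamma(K)\cup\Gamma(L)\subseteq X,\qquad Z\subseteq K\cup X.$$
Its *value* is $|X|-o(L)$. Substituting $K=I'\setminus J'$, $L=I'\cap J'$ and $X=V\setminus(I'\cup J')$ in Proposition 1 gives
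$$f(S,Z)=\min\{|X|-o(L):\ (K,L,X)\text{ is a triple for }(S,Z)\}.\tag{3}$$
In particular, $f$ is non-increasing in $S$ and non-decreasing in $Z$.

**Lemma 4.**

1. *$f(S,Z)+f(S',Z')\ge f(S\cap S',Z\cap Z')+f(S\cup S',Z\cup Z')$.*
2. *If $u\in S$ and $\Gamma[u]\subseteq Z$, then $u\in K$ in every optimal triple for $(S,Z)$.*
3. *If $S$ is $b$-protected and $|Z|\ge b$, then $f(S,Z)\ge b$.*

*Proof.* Let $W(S,Z)$ be the space of row vectors $\lambda$ supported on $S$ for which $\lambda T$ is supported on $Z$. Then $f(S,Z)=|Z|-\dim W(S,Z)$. The intersection of $W(S,Z)$ and $W(S',Z')$ is $W(S\cap S',Z\cap Z')$, and their sum lies in $W(S\cup S',Z\cup Z')$. This proves part 1.

For part 2, we know that $u\in K\cup X$. Suppose $u\in X$. All its neighbours lie in $K\cup X$, so moving $u$ to $K$ gives a triple of smaller value.

For part 3, a triple with $K\cup L=\emptyset$ has value $|X|\ge|Z|$. Any other triple has value at least $\sigma(K\cup L)\ge b$. □

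### 4.3 Roots

**Definition 2.** A node $v\in S$ is a *root* of $S$ if $f(S,\Gamma[v])\ge b+1$.

The next lemma is the central step of the proof.

**Lemma 5.** *Let $S$ be $b$-protected, and suppose that some $u\in S$ lies in no enclosed subset of $S$. Then $S$ has a root. In particular, every nonempty set in $\mathcal M_b$ has a root.*

*Proof.* We use induction on $|S|$. Suppose that $S$ has no root. Every node of $S$ has more than $b$ neighbours, so Lemma 4(3) gives
$$f(S,\Gamma[v])=b\qquad\text{for all }v\in S.$$
Choose an inclusion-maximal $Z\supseteq\Gamma[u]$ with $f(S,Z)=b$, and an optimal triple $(K,L,X)$ for $(S,Z)$. By maximality $Z=K\cup X$. For the same reason $L$ has no even component, since such a component could be moved to $K$. By Lemma 4(2), $u\in K$. If $L$ were empty, then $|X|=b$ and $K$ would be an enclosed set containing $u$. Hence $L\ne\emptyset$.

The set $L\subseteq S\setminus\{u\}$ is $b$-protected and has an odd component. By Lemma 3(3) and induction, it has a root $v$. Let $Q$ be the component of $G[L]$ containing $v$, so that $\Gamma[v]\subseteq Q\cup X$. The triple $(Q,L\setminus Q,X)$ shows that
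$$f(L,Q\cup X)\le b+1\le f(L,\Gamma[v]).$$
Lemma 4(1), applied to $(S,\Gamma[v])$ and $(L,Q\cup X)$, now gives
$$f(S,Q\cup X)\le f(S,\Gamma[v])+f(L,Q\cup X)-f(L,\Gamma[v])\le b.$$
Since $|X|=b+o(L)\ge b$, we also have $f(S,X)\ge b$. As $Z\cap(Q\cup X)=X$, a second application gives
$$f(S,Z\cup Q)\le f(S,Z)+f(S,Q\cup X)-f(S,X)\le b.$$
This contradicts the maximality of $Z$. □

A *circuit* is an inclusion-minimal set outside $\mathcal M_b$.

**Lemma 6.**

1. *A circuit has no root.*
2. *If $u\in U$ and both $\{u\}$ and $U\setminus\{u\}$ belong to $\mathcal M_b$, then $f(U,\Gamma[u])\ge b$.*

*Proof.* Let $C$ be a circuit and $u\in C$. If $C$ is enclosed, then $(C,\emptyset,\Gamma(C))$ is a triple for $(C,\Gamma[u])$ of value at most $b$. Otherwise $C$ is a minimal nonempty set with $\sigma(C)<b$. By Lemma 2, the component $Q$ containing $u$ is odd. The triple $(Q,C\setminus Q,\Gamma(C))$ then has value $\sigma(C)+1\le b$.

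For part 2, take an optimal triple $(K,L,X)$ for $(U,\Gamma[u])$, so that $u\in K$. There are three cases.

- If $L\neq\emptyset$, the value is at least $\sigma(L)\ge b$.
- If $L=\emptyset$ and $K\ne\{u\}$, the value is $|X|\ge|\Gamma(K\setminus\{u\})|-1\ge b$.
- If $L=\emptyset$ and $K=\{u\}$, the value is $|X|\ge|\Gamma(\{u\})|>b$. □

### 4.4 Proof of Theorem 1

The family $\mathcal M_b$ contains $\emptyset$ and is closed under taking subsets, so it suffices to verify the circuit elimination axiom. Suppose that distinct circuits $C_1,C_2$ share a node $v$, and that $U=C_1\cup C_2$ satisfies $U\setminus\{v\}\in\mathcal M_b$.

Let $C_0$ be the intersection of all circuits contained in $U$. It contains $v$ and is a proper subset of $C_1$. It is therefore a nonempty member of $\mathcal M_b$, and has a root $u$ by Lemma 5. Every circuit in $U$ contains $u$, so $U\setminus\{u\}\in\mathcal M_b$. Lemma 6(2) gives $f(U,\Gamma[u])\ge b$.

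Consider the sets $Y\subseteq U$ with $f(Y,\Gamma[u])\le b$. For two such sets $Y,Y'$,
$$f(Y\cap Y',\Gamma[u])\le2b-f(Y\cup Y',\Gamma[u])\le2b-f(U,\Gamma[u])\le b.$$
This family is thus closed under intersection. By Lemma 6(1) it contains every circuit in $U$, and hence it contains $C_0$. This contradicts the choice of $u$ as a root of $C_0$. Therefore $\mathcal M_b$ is a matroid.

To test a set $S$, repeatedly remove a root of the current set. A root of a set is a root of each subset containing it, so it lies in no circuit of that set. Its removal therefore does not change the answer. If we reach $\emptyset$, then $S\in\mathcal M_b$. If we reach a nonempty set with no root, then $S\notin\mathcal M_b$ by Lemma 5. The test takes at most $|V|^2$ rank computations. □

### 4.5 The greedy algorithm

**Algorithm 1** Greedy protection

1. Set $S\leftarrow\emptyset$ and sort the pairs of positive weight by non-increasing weight.
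2. For each pair $v$ in this order, add $v$ to $S$ if $S\cup\{v\}\in\mathcal M_b$.
3. Return $S$ and the plan given by Lemma 1.

*Proof of Theorem 2.* By Theorem 1, Algorithm 1 runs in polynomial time and finds a subset of $P$ of maximum weight in $\mathcal M_b$. By (2), this set is $b$-protected and has weight at least $\mathrm{OPT}_{b+1}$.

Let $S^*$ attain $\mathrm{OPT}_b$ and contain only pairs of positive weight. By Lemma 3, its minimal enclosed subsets are disjoint and have at least two nodes each. Removing a lightest node from each of them leaves a member of $\mathcal M_b$ of weight at least $w(S^*)/2$.

It remains to show that $S^*$ has no enclosed subset $Y$ in the two special cases. Such a set contains an edge by Lemma 3(1), which excludes the first case. In the bipartite case, $Y$ meets the two sides in nonempty sets $Y_1,Y_2$. The sets $\Gamma(Y_1),\Gamma(Y_2)$ are disjoint subsets of $Y\cup\Gamma(Y)$, and $|\Gamma(Y_i)|\ge|Y_i|+b$. Hence $|\Gamma(Y)|\ge2b>b$, a contradiction. □

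## 5 Refinement of the protected solution

A program rarely knows how many withdrawals to expect. When the patients of interest are counted equally, it does not need to know.

**Theorem 3.** *Let $k=2$, and let $w$ be the indicator of a set $H\subseteq P$. One can compute in polynomial time a plan with the maximum number of transplants, and nested sets $S_0\supseteq S_1\supseteq\cdots$ of pairs in $H$ covered by it, such that for every $b\ge0$ the set $S_b$ is $b$-protected and*
$$|S_b|\ge\max\{\mathrm{OPT}_{b+1},\ \tfrac12\mathrm{OPT}_b\}.$$

*Proof.* Put $S_b=\emptyset$ for $b\ge|V|$. By (2), $\mathcal M_{b+1}\subseteq\mathcal M_b$. For $b=|V|-1,\dots,0$ we can therefore extend $S_{b+1}$ to a basis $S_b$ of $H$ in $\mathcal M_b$. Every such basis has the same size as the one found by Algorithm 1. Finally, apply Lemma 1 to $S_0$. □

Priorities can be used in place of weights. If Algorithm 1 scans all pairs in priority order, its output contains a basis of every initial segment. For every $j$, it therefore protects at least as many of the first $j$ patients as any $(b+1)$-protected set contains.

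The guarantees also cover positive crossmatches. Deleting an edge lowers $\sigma(Y)$ by at most two, and by at most one unless both ends lie in $Y$. By Lemma 2, a $b$-protected set withstands $i$ node failures together with $j$ arc failures whenever $i+2j\le b$. If its members are pairwise non-adjacent, $i+j\le b$ suffices.

## 6 Complexity results

We first show that the unit of slack in Theorem 2 is necessary.

**Theorem 4.** *For $k=2$, unit weights and $b$ in the input, deciding whether $\mathrm{OPT}_b\ge t$ is NP-complete.*

*Proof.* Given $S$, add to $G$ a clique on at least $|V|+b$ new nodes, joined to all of $V\setminus S$, so that the total number of nodes has the parity of $b$. The new graph is $b$-factor-critical if and only if $S$ is $b$-protected. Indeed, a matching covering the survivors of $S$ can be completed through the clique, and an attack can be padded to size $b$ inside the clique. Membership in NP thus follows from the polynomial recognition algorithm of [16].

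It is NP-complete to decide whether a cubic graph $H$ is 3-edge-colourable [12]. Equivalently, we ask whether its nodes can be covered by disjoint even cycles. Let $G$ have node set $V(H)\cup E(H)$. Make $E(H)$ a clique, join each edge of $H$ to its two ends, and put $b=|E(H)|$ and $t=|V(H)|$.

Nodes of $H$ have degree $3\le b$ and cannot be protected. A nonempty $Y\subseteq E(H)$ with set of ends $V(Y)$ has $|\Gamma(Y)|=b-|Y|+|V(Y)|$. By Lemma 2, a set $S\subseteq E(H)$ is $b$-protected if and only if
$$|V(Y)|\ge|Y|+(|Y|\bmod2)\qquad\text{for all }Y\subseteq S.\tag{4}$$

A cover by disjoint even cycles has $t$ edges and satisfies (4). Conversely, suppose that $S$ satisfies (4) and $|S|\ge t$. No component of $(V(H),S)$ has more edges than nodes, so each has equally many and contains a cycle. By (4), this cycle is even and no other edge of $S$ touches it. Thus $S$ is a cover by disjoint even cycles. □

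With cycles of length three, none of the three levels can be eliminated unless the polynomial hierarchy collapses.

**Theorem 5.** *Let $k=3$, with node failures, no altruistic donors and $b$ in the input. Deciding whether $Z^*\ge t$ in the full recourse problem is $\Sigma_3^p$-complete. So is deciding whether $\mathrm{OPT}_b\ge t$, even for weights in $\{0,1,2\}$.*

The proof is in the Appendix. It has the following consequence for the methods of [10, 4].

**Corollary 1.** *Unless the polynomial hierarchy collapses, the number of scenarios needed to obtain $Z^*$ for $k=3$ is not polynomially bounded, however the scenarios are chosen.*

*Proof.* With polynomially many listed scenarios, the statement that the restricted problem has value at least $t$ is in NP. If such a list always sufficed, then deciding $Z^*<t$ would be in $\Sigma_2^p$, by guessing the list. □

## 7 Conclusions

For pairwise exchange, individual guarantees against withdrawals are governed by a matroid, up to one unit of budget. They can be assigned greedily, by weight or by priority, without reducing the number of transplants. With cycles of length three, both protection and full recourse are complete for the third level of the polynomial hierarchy.

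Two questions remain open. The reduction in Theorem 4 uses a large budget, so the exact pairwise problem may be polynomial for each fixed $b$. It would also be useful to have approximate guarantees for programs with longer cycles and chains.

## 8 Appendix: Proof of Theorem 5

Both problems belong to $\Sigma_3^p$ by their definitions. We reduce from deciding $\exists x\,\forall y\,\exists z\,\phi(x,y,z)$ with $\phi$ in conjunctive normal form, which is $\Sigma_3^p$-complete [20]. We may assume that every variable occurs. Let $b\ge1$ be the number of $y$-variables.

### 8.1 Preparing the formula

For each variable $v$, replace its occurrences by new $z$-variables $v_1,\dots,v_r$, and add the clauses expressing $v\Rightarrow v_1\Rightarrow\dots\Rightarrow v_r\Rightarrow v$. Now each $x$- or $y$-literal occurs exactly once, each $z$-literal occurs at most twice, and each of the clauses $c_1,\dots,c_m$ contains a $z$-literal.

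Give every occurrence two *slots*, as follows. Each pair of complementary occurrences of a $z$-variable shares one slot. All remaining slots are private. The second slot of the occurrence of an $x$- or $y$-literal is called its *literal slot*.

A *selection* is a choice of one occurrence from each clause such that no slot is used twice. Then $\phi(x,y,\cdot)$ is satisfiable if and only if some selection avoids the literal slots of all false $x$- and $y$-literals. Because of the implications, every selection uses a literal of each $x$-variable.

### 8.2 The compatibility graph

The nodes are *anchors* and *tokens*. There are no arcs between anchors. To *join* two nodes is to add both arcs between them.

- Each clause, each occurrence and each $x$-variable $a$ is an anchor, called a *switch*. It is joined to four tokens with arcs $a^1\to a^2\to a^3\to a^4$.
- For an $x$-variable $s$, the tokens $s^2,s^3$ are its two literal slots, and $s^1,s^4$ are its *end tokens*. There is also a token $e_s$. Every other slot is a new token.
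- For each $y$-variable, with literal slots $\ell,\ell'$, there is a token $h$, with arcs $h\to\ell\to\ell'\to h$ and the back-arc $\ell'\to\ell$.
- An anchor $\omega$ is joined to two tokens with an arc $\omega^1\to\omega^2$. It is also joined to $a^2$ and $a^3$ for every switch $a$.

The *spare* tokens are $\omega^1$, all tokens $h$ and $e_s$, and $a^1$ for every clause or occurrence $a$. The remaining anchors are *relays*. There is one for each home token below, joined to its home and its alternatives.

| Home | Alternatives |
|---|---|
| $\omega^2$ | $c_1^2$ |
| $c_j^4$, for $j<m$ | $c_{j+1}^2$ |
| $c_j^3$ | $q^2$, for each occurrence $q$ in $c_j$ |
| $q^3$, for an occurrence $q$ | the first slot of $q$ |
| $q^4$, for an occurrence $q$ | the second slot of $q$ |
| $c_m^4$, and each slot that is not a $y$-literal slot | all spare tokens |

The relays in the last row are called *collectors*. Call the resulting graph $D_0$.

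A cycle of length at most three contains at most one anchor. If it contains one, we say that the anchor *takes* the other nodes. These are one token joined to it, or two such tokens with an arc between them. A relay can take only one token. A cycle without an anchor contains both literal slots of a $y$-variable. Put
$$\kappa=3\,(\text{number of switches}+1)+2\,(\text{number of relays}).$$
Cycles with anchors cover at most $\kappa$ nodes in any solution.

For an assignment $x$, define a plan $M_x$ as follows.

- Each clause or occurrence $a$ takes $a^1,a^2$, and $\omega$ takes $\omega^1$.
- Each $x$-variable $s$ takes the literal slot of its false literal and the adjacent end token. The collector of that slot takes $e_s$.
- All other relays take their homes, and each $y$-variable uses its 3-cycle.

The covered set $S_x$ contains all nodes except one end token per $x$-variable, and $|S_x|=\kappa+3b-1$. For an assignment $y$, let $F_y$ consist of the $b$ literal slots of its false literals.

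### 8.3 Two claims

**Claim 1.** *If $\forall y\,\exists z\,\phi(x,y,z)$ holds, then after any attack some solution covers at least $\kappa$ nodes of $S_x$.*

*Proof.* We first show that deleting a single node other than a $y$-literal slot loses at most two nodes of $S_x$. This is clear unless the node lies in a 3-cycle of $M_x$. If it is a token, the other two nodes form a 2-cycle. If it is a switch $a$, let $\omega$ take $a^2,a^3$, which frees $\omega^1$, and continue as follows.

- If $a$ is an $x$-variable, the displaced collector takes $\omega^1$.
- If $a$ is an occurrence, the relay of $a^3$ takes the first slot of $a$, whose collector takes $\omega^1$.
- If $a$ is a clause, choose an occurrence $q$ of a $z$-literal in it. The relay of $a^3$ takes $q^2$, and $q$ takes $q^3,q^4$. The two displaced relays take the slots of $q$, whose collectors take $\omega^1$ and $q^1$.

In each case only $a$ and one token are lost. Each further deletion loses at most three nodes. An attack containing such a node therefore leaves at least $|S_x|-2-3(b-1)=\kappa$. An attack that meets fewer than $b$ cycles of $M_x$ also leaves at least $\kappa$.

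Only the attacks $F_y$ remain. Choose a selection avoiding the false literals. Let $\omega$ take $\omega^1,\omega^2$, and let every clause and every selected occurrence $a$ take $a^3,a^4$. The displaced relays that are not collectors take the tokens $a^2$ of these switches and the slots of the selection. At most $2m+1$ collectors are displaced. They can take the $2m$ freed tokens $a^1$ and one token $h$. This solution covers $\kappa$ nodes of $S_x$. □

**Claim 2.** *Suppose that, for every $y$, some solution in $D_0-F_y$ covers at least $\kappa$ nodes of a set $S$. Then $S$ contains an end token of each $x$-variable. If it contains exactly one of each, the quantified formula is true.*

*Proof.* Every cycle of such a solution has an anchor. Hence each relay takes one token, each other anchor takes two, and all these nodes lie in $S$.

If $\omega$ took $a^2,a^3$, then $a$ could not take two tokens. So $\omega$ takes $\omega^1,\omega^2$, and the relay of $\omega^2$ takes $c_1^2$. A switch $a$ that loses $a^2$ must take $a^3,a^4$. Following the relays, every clause does so, and so does at least one occurrence in each clause. The slots of these occurrences are taken by distinct relays. We obtain a selection that avoids $F_y$.

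This selection uses a literal slot of each $x$-variable $s$. Therefore $s$ takes the other literal slot together with the adjacent end token, which lies in $S$. If $S$ contains exactly one end token of $s$, the slot taken by $s$ does not depend on $y$. Declare the corresponding literal false. For this assignment $x$ and every $y$, the selection avoids all false literals. □

### 8.4 The two reductions

*Full recourse.* If the formula is true, then $Z^*\ge\kappa$ by Claim 1. Every cycle of length at most three through $s^1$ or $s^4$ contains $s$, and none contains both. A plan therefore covers at most one end token of each $x$-variable. By Claim 2, $Z^*\ge\kappa$ implies that the formula is true.

*Protection.* Add sets $B_1,B_2$ of $2b-1$ nodes each, with all arcs from $B_1$ to $D_0$, from $D_0$ to $B_2$, and from $B_2$ to $B_1$. The new cycles of length at most three are the triples with one node from each of $B_1$, $D_0$ and $B_2$. Give weight 0 to the new nodes, 1 to the end tokens, and 2 to all other nodes. Let $t=w(S_x)$, which does not depend on $x$.

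Suppose that $x$ witnesses the formula. Consider an attack $F$ and put $j=|F\cap S_x|$. If $j=b$, Claim 1 leaves at most $2b-1$ survivors of $S_x$ uncovered, and the new cycles cover them. If $j<b$, the intact cycles of $M_x$ leave at most $2j$ survivors uncovered. At least $2b-1-(b-j)\ge2j$ nodes remain in each of $B_1,B_2$, which again suffices. So $S_x$ is $b$-protected.

Conversely, let $S$ be $b$-protected with $w(S)\ge t$. We may assume that $S$ lies in $D_0$. For every $y$,
$$|S|-b\le|S\setminus F_y|\le\kappa+2b-1=|S_x|-b.\tag{5}$$
Thus $|S|\le|S_x|$. The weight bound then forces $S$ to contain all nodes of weight 2 and as many end tokens as there are $x$-variables. Equality holds in (5), so the hypothesis of Claim 2 is met. Hence $S$ contains at least one, and therefore exactly one, end token of each $x$-variable. By Claim 2, the formula is true. □
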